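# Doubled Stochastic Convergence Order of the Galerkin Method for Optimal Control of Random Elliptic PDE with Lipschitz Coefficients and Convex Mean-State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stochastic Galerkin approximation of a linear-quadratic control problem for a random diffusion equation on a convex polytope. The coefficient is uniformly elliptic and uniformly Lipschitz in space. The control is deterministic and acts on the whole domain, and the only constraint is that the mean state lies in a closed convex set. We first show that the map from the control to the mean state is an isomorphism, uniformly over the Galerkin spaces. We deduce, for every such set and without a constraint qualification, that the stochastic discretization changes the control and the multiplier by at most a constant times the square of a best approximation error. For piecewise polynomials of order $\gamma$ and data of class $C^\gamma$ in the random variables, this raises the order $h_r^\gamma$ of Shen, Ge and Liu to $h_r^{2\gamma}$. For their integral constraint, the multiplier and a postprocessed control converge like $h^2+h_r^{2\gamma}$. For a pointwise lower bound that is negative on the boundary, linear controls on quasi-uniform meshes converge like $h|\ln h|^{1/2}+h_r^{2\gamma}$, provided the bound and the coefficient are uniformly $W^{2,\infty}$ in space. Examples show that the exponent $2\gamma$ is sharp for the control.

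**Keywords** Stochastic optimal control · Stochastic Galerkin method · Mean-state constraints · Superconvergence

## 1 Introduction

Galerkin methods are a standard tool for the optimal control of partial differential equations, whose theory goes back to Lions [19]. In applications the coefficients are often uncertain, and one looks for a single control that performs well on average. The state then depends on random variables as well as on the position, and both must be discretized.

The stochastic Galerkin method uses a tensor product space for this purpose. For a fixed elliptic equation it was analyzed by Babuška, Tempone and Zouraris [1], who showed by duality that the expected solution converges with twice the order of the energy error. Error estimates for control problems were obtained in [16] for distributed control, in [15] for Neumann control, in [25] for constrained control and in [26] for Dirichlet control. In these estimates the stochastic approximation error enters to the first power.

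State constraints add the difficulty that the admissible set changes under discretization. For deterministic pointwise constraints, Casas [6] derived optimality conditions and Deckelnick and Hinze [10] proved error estimates. The order for linear elements was later raised to $h|\ln h|$ in [7] and to $h|\ln h|^{1/2}$ in [2]. Integral constraints were analyzed in [20]. For random equations, optimality conditions under almost sure and probabilistic constraints can be found in [12,13].

The work closest to ours is that of Shen, Ge and Liu [24], which treats the scalar constraint $E\int_Dy\,dx\ge0$. They use linear elements for the state, piecewise constant controls, and piecewise polynomials of order $\gamma$ on a stochastic mesh of size $h_r$. Assuming regularity of the solution, their Theorem 4 states that

$$|\lambda-\hat\lambda|+\|u-\hat u\|_0+\|y-\hat y\|_{1,\rho}+\|p-\hat p\|_{1,\rho}\le C(h+h_r^\gamma),\tag{1.1}$$

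where hats denote the discrete multiplier, control, state and co-state.

We double the stochastic order for the control and the multiplier, and we allow every closed convex constraint on the mean state. Suppose that the coefficient is uniformly elliptic and Lipschitz in space, and that the data are $C^\gamma$ in the random variables in the sense of Lemma 4(i). We prove the following.

1. For every nonempty closed convex set of mean states, the error caused by the stochastic discretization in the control, the mean state and the multiplier is $O(h_r^{2\gamma})$ (Theorem 2). This holds without spatial discretization, and also for linear states and controls on shape-regular meshes. In suitably weighted norms it is uniform as the control cost $\alpha$ tends to zero.
2. For the problem and the scheme of [24], the control error is $O(h+h_r^{2\gamma})$. The errors in the multiplier, the mean state and a postprocessed control are $O(h^2+h_r^{2\gamma})$ (Theorem 3).
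3. For the pointwise constraint $Ey\ge\psi$, the control error is $O(h|\ln h|^{1/2}+h_r^{2\gamma})$ (Theorem 4). Here we need quasi-uniform meshes, $\psi<0$ on the boundary, and $W^{2,\infty}$ bounds for $\psi$ and the coefficient. Linear controls are covered for $d\le3$, and piecewise constant controls for $d\le2$.

The exponent $2\gamma$ is sharp for the control in all three results. For affine coefficients with infinitely many uniform variables and $\ell^q$-summable Lipschitz norms, $q<1$, and a deterministic target, $h_r^{2\gamma}$ can be replaced by $n^{-(2/q-1)}$ with $n$ Legendre polynomials. This is the rate known for Smolyak quadrature of holomorphic integrands [27].

Duality alone does not give results 1 and 3. With infinitely many constraints, the usual argument based on a Slater point turns an error $\delta$ in the constraint into an error $\sqrt\delta$ in the control, which cancels the doubling. We avoid this loss by proving that the Galerkin control-to-mean-state map is uniformly invertible. With the mean state as the unknown, the admissible set no longer depends on the stochastic space. To our knowledge, this uniform invertibility and the three results are new.

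Several ingredients are borrowed. The duality argument is that of [1], and the use of the state as unknown follows the deterministic analysis in [2,4]. Control of averages was studied in [28], and inverses of averaged Green's operators occur in homogenization [17]. Lemma 1 is a form of superapproximation [22], and a comparison of stochastic Galerkin matrices related to Lemma 2(i) is used for preconditioning in [18]. The postprocessing comes from [21]. Lemma 5 adapts potential-theoretic arguments from [5,7,11].

Section 2 states the problem. Section 3 introduces the scheme and derives the optimality conditions. Section 4 contains the error estimates, and Section 5 gives examples showing their sharpness.

## 2 Model control problem

### 2.1 Function spaces and notations

Let $D\subset\mathbb R^d$, $1\le d\le3$, be a bounded convex polytope. Let $(\Gamma,\rho)$ be a probability space with expectation $E$, and write $L^2_\rho=L^2_\rho(\Gamma)$. The norms of $H^s(D)$ and $L^2_\rho(\Gamma;H^s(D))$ are $\|\cdot\|_s$ and $\|\cdot\|_{s,\rho}$. We write $(\cdot,\cdot)$ for the inner product of $L^2(D)$ and for the dual pairings that extend it, and set

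$$[v,w]=E(v,w),\qquad A[v,w]=E(a\nabla v,\nabla w).$$

The following assumption holds throughout.

**Assumption 2.1** *We have $\alpha>0$ and $y_d\in L^2_\rho(\Gamma;L^2(D))$. The coefficient $a$ is measurable, and for all $x,x'\in\bar D$ and $\xi\in\Gamma$,*

$$0<a_{\min}\le a(x,\xi)\le a_{\max},\qquad |a(x,\xi)-a(x',\xi)|\le a_1|x-x'|.$$

### 2.2 Stochastic optimal control problem with constrained mean state

Let $K\subset H^2(D)\cap H^1_0(D)$ be nonempty, closed and convex. We consider

$$\min_{u\in L^2(D)}\ \frac12\|y-y_d\|_{0,\rho}^2+\frac\alpha2\|u\|_0^2\tag{2.1}$$

subject to $y\in L^2_\rho(\Gamma;H^1_0(D))$ and

$$A[y,v]=[u,v]\quad\forall v\in L^2_\rho(\Gamma;H^1_0(D)),\qquad Ey\in K.\tag{2.2}$$

The problem of [24] has $K=\{z:(1,z)\ge0\}$. Other possible choices are pointwise bounds on $Ey$ or its gradient, norm bounds, and equality constraints on a subdomain.

## 3 Stochastic Galerkin method

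### 3.1 Finite element spaces on $D$ and $\Gamma$

Take a shape-regular family of simplicial meshes of $D$ with mesh size $h$. Let $V_h\subset H_0^1(D)$ consist of the continuous piecewise linear functions, and $W_h$ of the piecewise constants. We denote by $I_h$, $P_h$ and $R_h$ the nodal interpolation, the $L^2$ projection and the Ritz projection of the Laplacian for linear elements. The $L^2$ projection onto $W_h$ is $\mathbb P$.

The stochastic space $Z$ is any closed subspace of $L^2_\rho$ that contains the constants, and $\Pi$ is the orthogonal projection onto it. In [24], $\Gamma\subset\mathbb R^N$ is a compact box, divided into boxes with sides at most $2h_r$, and $Z=Z_{h_r}$ consists of the piecewise polynomials of degree at most $p_j$ in $\xi_j$. In that case we set $\gamma=\min_j(p_j+1)$.

To treat the continuous and discrete cases together, let $X$ be either $H^1_0(D)$ or $V_h$, and let $X^0$ be its closure in $L^2(D)$. Let $L$ be the self-adjoint operator in $X^0$ defined by the form $(\nabla v,\nabla w)$ on $X$. It generates a Hilbert scale $X^s$ with norms

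$$|v|_s=\|L^{s/2}v\|_0,\qquad -2\le s\le2.$$

Thus $X^1=X$, the space $X^{-s}$ is the dual of $X^s$, and $|v|_s\le C|v|_{s+1}$ by Poincaré's inequality. If $X=H_0^1(D)$, then $X^2=H^2(D)\cap H_0^1(D)$ with equivalent norms [14]. If $X=V_h$, then $-L$ is the discrete Laplacian, and loads in $L^2(D)$ are identified with their projections onto $V_h$.

We put $\mathcal X^s=L^2_\rho(\Gamma;X^s)$ and $\mathcal X^s_Z=\Pi\mathcal X^s$, and denote their norm by $|\cdot|_s$ as well. Up to the end of Section 4.1, unless stated otherwise, constants depend only on $D$, $a_{\min}$, $a_{\max}$, $a_1$ and the shape regularity.

### 3.2 Galerkin approximation scheme

For $f\in\mathcal X^{-1}$, define $S_Zf\in\mathcal X_Z^1$ by

$$A[S_Zf,v]=[f,v]\qquad\forall v\in\mathcal X^1_Z.$$

The operator $S_Z$ is symmetric. For deterministic $f$ set

$$M_Zf=ES_Zf,\qquad Q_Zf=ES_Z^2f,\qquad b_Z=ES_Zy_d.$$

Given a nonempty closed convex set $K\subset X^2$, we consider

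$$\min\Big\{J_Z(u)=\frac12\|S_Zu-y_d\|_{0,\rho}^2+\frac\alpha2\|u\|_0^2\ :\ u\in X^0,\ M_Zu\in K\Big\}.\tag{3.1}$$

Note that $J_Z'(u)=\alpha u+Q_Zu-b_Z$. We drop the subscript $Z$ when $Z=L^2_\rho$.

For $X=H_0^1(D)$ and $Z=L_\rho^2$, problem (3.1) is (2.1)–(2.2). For $X=V_h$ it is the Galerkin scheme with control space $U_h=V_h$. Minimizing over $u\in W_h$ instead gives the scheme with $U_h=W_h$ used in [24].

### 3.3 Optimality conditions

We regard elements of $\mathcal X_Z^1$ as $Z$-valued functions on $D$. For a Lipschitz map $\mathbf b:\bar D\to\mathcal L(Z)$, define

$$m_{\mathbf b}w=\mathbf bw\quad\text{if }X=H_0^1(D),\qquad m_{\mathbf b}w=I_h(\mathbf bw)\quad\text{if }X=V_h.$$

In both cases $m_{\mathbf b}m_{\mathbf c}=m_{\mathbf{bc}}$.

**Lemma 1** *The operator $m_{\mathbf b}$ maps $\mathcal X^1_Z$ into itself, and*

$$|m_{\mathbf b}w|_0\le C\sup_x\|\mathbf b(x)\|\,|w|_0,\qquad\|\nabla m_{\mathbf b}w-\mathbf b\nabla w\|_{0,\rho}\le C\operatorname{Lip}(\mathbf b)\,|w|_0.$$

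*Proof* For $X=H_0^1(D)$ this follows from the product rule for difference quotients. For $X=V_h$, write $w=\sum_iw_i\phi_i$ on an element $\tau$ of diameter $h_\tau$, with vertices $x_i$, nodal basis functions $\phi_i$ and $w_i\in Z$. Then $\|w\|^2_{L^2(\tau;Z)}$ is comparable to $|\tau|\sum_i\|w_i\|_Z^2$, which gives the first bound. The second follows from

$$\nabla m_{\mathbf b}w(x)-\mathbf b(x)\nabla w(x)=\sum_i(\mathbf b(x_i)-\mathbf b(x))w_i\nabla\phi_i$$

and $|\nabla\phi_i|\le Ch_\tau^{-1}$. □

**Lemma 2** *Let $s\in\{0,1,2\}$.*

*(i) We have $|A[v,w]|\le C|v|_2|w|_0$ and $|S_Zf|_s\le C|f|_{s-2}$, where $A$ and $S_Z$ are extended by continuity.*

*(ii) The operator $M_Z:X^{s-2}\to X^s$ is an isomorphism, and $C^{-1}|f|_{s-2}\le|M_Zf|_s\le C|f|_{s-2}$.*

*Proof* Let $v\in\mathcal X^2$ and $w\in\mathcal X^1$. Lemma 1, with $Z=L^2_\rho$ and $\mathbf b(x)$ the multiplication by $a(x,\cdot)$, gives

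$$|A[v,w]-[Lv,m_aw]|\le C|v|_1|w|_0.$$

This proves the bound on $A$.

Next let $\mathbf a(x)=\Pi a(x,\cdot)|_Z$. This operator is self-adjoint, with spectrum in $[a_{\min},a_{\max}]$. Moreover $\operatorname{Lip}(\mathbf a)\le a_1$, so $\operatorname{Lip}(\mathbf a^{-1})\le a_1a_{\min}^{-2}$. For $f\in\mathcal X^{-1}$, the function $v=S_Zf$ satisfies $|v|_1\le C|f|_{-1}$. For $w\in\mathcal X_Z^1$ we have $[\nabla v,\nabla w]=[\mathbf a\nabla v,\mathbf a^{-1}\nabla w]$. Testing the equation for $v$ with $m_{\mathbf a^{-1}}w$ and using Lemma 1, we obtain

$$\big|[\nabla S_Zf,\nabla w]-[f,m_{\mathbf a^{-1}}w]\big|\le C|f|_{-1}|w|_0.\tag{3.2}$$

If $f\in\mathcal X^0$, this shows that $S_Zf\in\mathcal X_Z^2$ and $|S_Zf|_2\le C|f|_0$. The case $s=0$ follows by transposition. This proves (i) and the upper bounds in (ii).

Since $Z$ contains the constants, every $f\in X^{-1}$ satisfies

$$(f,M_Zf)=\sup_{0\ne v\in\mathcal X_Z^1}\frac{[f,v]^2}{A[v,v]}\ge a_{\max}^{-1}|f|_{-1}^2.\tag{3.3}$$

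The Lax–Milgram lemma gives (ii) for $s=1$.

Now let $z\in X^2$ and $f=M_Z^{-1}z\in X^{-1}$. The scalar function $\beta_Z(x)=E[\mathbf a(x)^{-1}1]$ is Lipschitz and takes values in $[a_{\max}^{-1},a_{\min}^{-1}]$. For deterministic $w\in X$, estimate (3.2) reads

$$|(Lz,w)-(f,m_{\beta_Z}w)|\le C|f|_{-1}|w|_0\le C|z|_1|w|_0.$$

Taking $w=m_{1/\beta_Z}v$ gives $|(f,v)|\le C|z|_2|v|_0$ for all $v\in X$. Hence $f\in X^0$ and $|f|_0\le C|z|_2$. This is the case $s=2$, and $s=0$ follows by transposition. □

**Theorem 1** *For every nonempty closed convex $K\subset X^2$, problem (3.1) has a unique solution. A control $u_Z\in X^0$ is this solution if and only if there is $\lambda_Z\in X^{-2}$ such that*

$$y_Z=S_Zu_Z,\qquad p_Z=S_Z(y_Z-y_d+\lambda_Z),\qquad Ep_Z+\alpha u_Z=0,\tag{3.4}$$

$$z_Z:=Ey_Z\in K,\qquad(\lambda_Z,w-z_Z)\le0\quad\forall w\in K.\tag{3.5}$$

*The multiplier $\lambda_Z$ is unique.*

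*Proof* By Lemma 2, the admissible set $M_Z^{-1}K$ is nonempty, closed and convex. Since $J_Z$ is strongly convex, it has a unique minimizer there, characterized by $(J_Z'(u_Z),M_Z^{-1}(w-z_Z))\ge0$ for all $w\in K$. This is (3.5) with $\lambda_Z=-M_Z^{-1}J_Z'(u_Z)$, and the latter identity is equivalent to (3.4). □

## 4 A priori error estimates

### 4.1 Arbitrary convex constraints

Let $\eta=\eta(X,Z)$ be the smallest number such that all deterministic $f$ satisfy

$$|(I-\Pi)Sf|_2\le\eta|f|_0,\qquad|(I-\Pi)Sf|_0\le\eta|f|_{-2},\qquad|(I-\Pi)S^2f|_2\le\eta|f|_{-2},\tag{4.1}$$

and let $\sigma=|(I-\Pi)Sy_d|_2$. These best approximation errors do not depend on $K$ or $\alpha$. Lemma 2 gives $\eta\le C$ and $\sigma\le C\|y_d\|_{0,\rho}$. If $y_d$ is deterministic, then $\sigma\le\eta\|y_d\|_0$.

**Lemma 3** *For $s\in\{0,2\}$,*

$$|(S-S_Z)f|_s\le C|(I-\Pi)Sf|_s\qquad\forall f\in\mathcal X^{s-2}.\tag{4.2}$$

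*For deterministic $f$,*

$$|(M-M_Z)f|_s\le C\eta^2|f|_{s-2},\qquad|(Q-Q_Z)f|_2\le C\eta^2|f|_{-2},\qquad|b-b_Z|_2\le C\eta\sigma.\tag{4.3}$$

*Proof* Let $\mathcal A:\mathcal X^s\to\mathcal X^{s-2}$ be the operator of the form $A$. By Lemma 2, $S_Z\mathcal A$ is a uniformly bounded projection of $\mathcal X^s$ onto $\mathcal X_Z^s$. Therefore $S-S_Z=(I-S_Z\mathcal A)(I-\Pi)S$, which proves (4.2).

For $f\in\mathcal X^0$ and $g\in\mathcal X^{-2}$, Galerkin orthogonality gives

$$|[(S-S_Z)f,g]|=|A[(S-S_Z)f,(I-\Pi)Sg]|\le C|(I-\Pi)Sf|_2\,|(I-\Pi)Sg|_0.\tag{4.4}$$

Deterministic $f$ and $g$ give the bounds for $M-M_Z$, and the choice $f=y_d$ gives the bound for $b-b_Z$.

Finally let $f,g\in X^{-2}$. By symmetry,

$$((Q-Q_Z)f,g)=[(S-S_Z)Sg,f]+[(S-S_Z)Sf,g]-[(S-S_Z)f,(S-S_Z)g].$$

By (4.1), (4.2) and (4.4), each term is at most $C\eta^2|f|_{-2}|g|_{-2}$ in absolute value. □

**Lemma 4** *The following bounds hold uniformly in $X$. In (i) and (iii), the constants also depend on the stated data.*

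*(i) If $Z=Z_{h_r}$, $a\in C^\gamma(\Gamma;W^{1,\infty}(D))$ and $y_d\in C^\gamma(\Gamma;L^2(D))$, then $\eta+\sigma\le Ch_r^\gamma$.*

*(ii) If $Z=Z_{h_r}$, $a=\varphi_0+\sum_{j=1}^N\xi_j\varphi_j$ and the $\xi_j$ are independent, then*

$$\eta^2\le C\sum_{j=1}^N(p_j+2)^2\big(Ch_r\|\varphi_j\|_{W^{1,\infty}}\big)^{2p_j+2},$$

*with $C$ independent of $N$ and of the degrees.*

*(iii) Let $\Gamma=[-1,1]^{\mathbb N}$ carry the uniform product measure, and let $y_d$ be deterministic. Let $a=\varphi_0+\sum_{j\ge1}\xi_j\varphi_j$ with $(\|\varphi_j\|_{W^{1,\infty}})_j\in\ell^q$, $0<q<1$. For each $n$ there is a space $Z$, spanned by $n$ tensor Legendre polynomials and independent of $X$, such that $\eta+\sigma\le Cn^{-(1/q-1/2)}$.*

*Proof* For $\varphi\in W^{1,\infty}(D)$, let $\mathcal A_\varphi$ be the operator of the form $(\varphi\nabla v,\nabla w)$ on $X$. The first step in the proof of Lemma 2 bounds its norm from $X^2$ to $X^0$, and hence from $X^0$ to $X^{-2}$, by $C\|\varphi\|_{W^{1,\infty}}$. The operator $S$ acts samplewise as $S(\xi)=\mathcal A_{a(\cdot,\xi)}^{-1}$. Lemma 2 for a one-point probability space bounds $S(\xi)$ uniformly in $\mathcal L(X^0,X^2)$ and in $\mathcal L(X^{-2},X^0)$.

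(i) We have $\partial_jS=-S\mathcal A_{\partial_ja}S$. Hence the derivatives of $S$, $S^2$ and $Sy_d$ up to order $\gamma$ are bounded, uniformly in $X$, in the norms that define $\eta$ and $\sigma$. On each box, compare with the Taylor polynomial of total degree $\gamma-1$.

(ii) Here $\partial_j^kS=(-1)^kk!(S\mathcal A_{\varphi_j})^kS$. Thus $\partial_j^kS$ and $\partial_j^k(S^2)$ are bounded by $C(k+1)!\,(C\|\varphi_j\|_{W^{1,\infty}})^k$ in the same norms. On each box, $\Pi$ is a product of commuting one-dimensional orthogonal projections. The squared error is therefore at most the sum of the squared one-dimensional errors, which we estimate by Taylor's formula with $k=p_j+1$.

(iii) We use the following result ([8, Theorem 2.2], see also [9, Section 3]). Let $F$ be a bounded holomorphic map from a complex $r$-neighbourhood of $\{a(\cdot,\xi):\xi\in\Gamma\}$ in $W^{1,\infty}(D)$ into a complex Banach space. Then the norms of the coefficients of $\xi\mapsto F(a(\cdot,\xi))$ in the orthonormal Legendre basis form an $\ell^q$ sequence.

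By a Neumann series, the map

$$\varphi\mapsto(\mathcal A_\varphi^{-1},\mathcal A_\varphi^{-2})\in\mathcal L(X^0,X^2)\times\mathcal L(X^{-2},X^2)$$

is holomorphic on such a neighbourhood, with radius and bound independent of $X$. We apply the result in the $\ell^\infty$ product of these spaces over all $X$. This gives one $\ell^q$ sequence that dominates the coefficient norms for every $X$. By symmetry it also dominates those of $S$ in $\mathcal L(X^{-2},X^0)$.

Keep the constant polynomial and the $n-1$ largest remaining terms. By Parseval's identity, $\eta$ is at most the $\ell^2$ norm of the tail, which is $O(n^{-(1/q-1/2)})$. □

We can now prove the main result.

**Theorem 2** *Let Assumption 2.1 hold, let $X=H_0^1(D)$ or $X=V_h$, and let $K\subset X^2$ be any nonempty closed convex set. Let $(u_Z,z_Z,\lambda_Z)$ be given by Theorem 1, and let $(u,z,\lambda)$ be the solution for the same $X$ and $K$ with $Z=L^2_\rho$. Put*

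$$\Theta=\|y_d\|_{0,\rho}+\inf_{w\in K}\big(\sqrt\alpha\,|w|_2+|w|_0\big).$$

*Then*

$$\sqrt\alpha\,\big(|u-u_Z|_0+|z-z_Z|_2\big)+|z-z_Z|_0+\frac{|\lambda-\lambda_Z|_{-2}}{1+\sqrt\alpha}\le C\eta\,(\Theta\eta+\sigma),\tag{4.5}$$

*where $C$ is independent of $K$, $\alpha$, $h$, $Z$ and $y_d$. In particular, for bounded $\Theta$ the right-hand side is $O(h_r^{2\gamma})$ in case (i) of Lemma 4, and $O(n^{-(2/q-1)})$ in case (iii).*

*Proof* Set $\delta=\eta(\Theta\eta+\sigma)$ and

$$\|f\|_*^2=\alpha|f|_0^2+|f|_{-2}^2,\qquad B_Z(f,g)=\alpha(f,g)+[S_Zf,S_Zg].$$

We have $|M_Zf|_0\le|S_Zf|_0\le C|f|_{-2}$. By Lemma 2(ii), both $B_Z(f,f)$ and $B(f,f)$ are therefore comparable to $\|f\|_*^2$, uniformly in $\alpha$. Comparing $J(u)$ with $J(M^{-1}w)$ for $w\in K$ gives $\|u\|_*\le C\Theta$. Also $|b|_2\le C\Theta$.

The operator $T=M_Z^{-1}M$ maps the admissible set $M^{-1}K$ bijectively onto $M_Z^{-1}K$. Since

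$$T-I=M_Z^{-1}(M-M_Z),\qquad T^{-1}-I=M^{-1}(M_Z-M),$$

Lemmas 2 and 3 give

$$\|(T-I)f\|_*+\|(T^{-1}-I)f\|_*\le C\eta^2\|f\|_*.\tag{4.6}$$

Let $e=Tu-u_Z$. Test the variational inequality for $u_Z$ with $Tu$, and the one for $u$ with $T^{-1}u_Z=u-T^{-1}e$. This yields

$$B_Z(u_Z,e)\ge(b_Z,e),\qquad B(u,T^{-1}e)\le(b,T^{-1}e).$$

Consequently,

$$\begin{aligned}B_Z(e,e)&\le B_Z(Tu,e)-(b_Z,e)-B(u,T^{-1}e)+(b,T^{-1}e)\\&=B_Z(Tu-u,e)+((Q_Z-Q)u,e)+B(u,e-T^{-1}e)\\&\qquad+(b-b_Z,e)+(b,T^{-1}e-e).\end{aligned}$$

By (4.3) and (4.6), each of the five terms is at most $C\delta\|e\|_*$. Hence $\|e\|_*\le C\delta$, and (4.6) gives $\|u-u_Z\|_*\le C\delta$. The bounds for the mean state follow from $z-z_Z=M_Ze$.

Finally, $M\lambda=b-\alpha u-Qu$ gives $|\lambda|_{-2}\le C(1+\sqrt\alpha)\Theta$. Subtracting the corresponding equation for $\lambda_Z$, we find

$$M_Z(\lambda-\lambda_Z)=(M_Z-M)\lambda+(b-b_Z)-(Q-Q_Z)u-(\alpha+Q_Z)(u-u_Z).$$

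The right-hand side is bounded in $X^0$ by $C(1+\sqrt\alpha)\delta$, and Lemma 2(ii) completes the proof. □

### 4.2 The integral constraint

In Sections 4.2 and 4.3 we distinguish three levels of discretization:

- Unmarked operators and solutions belong to the exact problem (2.1)–(2.2).
- A subscript $h$ refers to $(X,Z)=(V_h,L^2_\rho)$.
- A hat refers to the fully discrete pair $(V_h,Z)$.

The norms $|\cdot|_s$ and the numbers $\eta,\sigma$ are those of $X=V_h$, and $\varepsilon=\eta+\sigma$. Constants, including the mesh threshold $h_0$, may now depend on all the data, but not on $h$ or $Z$.

The samplewise finite element estimates [3] give

$$\|(S-S_h)f\|_{0,\rho}+h\|(S-S_h)f\|_{1,\rho}\le Ch^2\|f\|_{0,\rho}.\tag{4.7}$$

Together with Lemma 3, this implies

$$\|M-\hat M\|_{\mathcal L(L^2)}+\|Q-\hat Q\|_{\mathcal L(L^2)}+\|b-\hat b\|_0\le C(h^2+\eta\varepsilon).\tag{4.8}$$

Consider the constraint $(1,Ey)\ge0$ with $U_h=W_h$. The exact and discrete multipliers are nonpositive constants, and the optimality systems are

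$$\alpha u+Qu-b+\lambda M1=0,\qquad(M1,u)\ge0,\qquad\lambda(M1,u)=0,\tag{4.9}$$

$$\alpha\hat u+\mathbb P(\hat Q\hat u-\hat b+\hat\lambda\hat M1)=0,\qquad(\hat M1,\hat u)\ge0,\qquad\hat\lambda(\hat M1,\hat u)=0.\tag{4.10}$$

We write $\hat y=\hat S\hat u$ and $\hat p=\hat S(\hat y-y_d+\hat\lambda)$, and define the postprocessed control $\tilde u=-\alpha^{-1}E\hat p$.

**Theorem 3** *Let Assumption 2.1 hold. For $h\le h_0$, the solutions of (4.9) and (4.10) satisfy*

$$|\lambda-\hat\lambda|+\|\mathbb Pu-\hat u\|_0+\|u-\tilde u\|_0+\|E(y-\hat y)\|_0\le C(h^2+\eta\varepsilon),\tag{4.11}$$

$$\|u-\hat u\|_0\le C(h+\eta\varepsilon),\qquad\|y-\hat y\|_{1,\rho}+\|p-\hat p\|_{1,\rho}\le C(h+\varepsilon).\tag{4.12}$$

*Under the hypotheses of Lemma 4(i), $\varepsilon\le Ch_r^\gamma$ and $\eta\varepsilon\le Ch_r^{2\gamma}$.*

*Proof* By (4.9), $u\in H^2(D)$. Hence $\|u-\mathbb Pu\|_0\le Ch$ and

$$\|\hat S(u-\mathbb Pu)\|_{1,\rho}\le C\|u-\mathbb Pu\|_{-1}\le Ch^2.\tag{4.13}$$

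Put $e=\mathbb Pu-\hat u$, $\theta=\lambda-\hat\lambda$ and

$$r=Qu-\hat Q\mathbb Pu-(b-\hat b)+\lambda(M-\hat M)1,\qquad r_0=(M1,u)-(\hat M1,\mathbb Pu).$$

By (4.8) and (4.13), $\|r\|_0+|r_0|\le C(h^2+\eta\varepsilon)$. Subtracting the two optimality equations, and using the sign and complementarity conditions, we obtain

$$\alpha e+\mathbb P(\hat Qe+\theta\hat M1+r)=0,\qquad\theta\big((\hat M1,e)+r_0\big)\ge0.\tag{4.14}$$

By (3.3), for $h\le h_0$,

$$|D|^{1/2}\|\mathbb P\hat M1\|_0\ge(\hat M1,1)\ge a_{\max}^{-1}\sup_{0\ne v\in V_h}\frac{(1,v)^2}{\|\nabla v\|_0^2}\ge c>0.$$

The equation in (4.14) therefore gives $|\theta|\le C(\|e\|_0+\|r\|_0)$. Testing it with $e$ gives

$$\alpha\|e\|_0^2\le\|r\|_0\|e\|_0+|\theta||r_0|.$$

Thus $\|e\|_0+|\theta|\le C(h^2+\eta\varepsilon)$. The rest of (4.11) follows from

$$\alpha(\tilde u-u)=\hat Qe+\theta\hat M1+r,\qquad E(y-\hat y)=(M-\hat M)u+\hat M(u-\mathbb Pu)+\hat Me.$$

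The first bound in (4.12) is now immediate. For the second, start from $y=Su$ and $p=S^2u-Sy_d+\lambda S1$. Replacing $S$ by $S_h$ costs $Ch$ by (4.7). Replacing $S_h$ by $\hat S$ costs $C\varepsilon$, by (4.2) and the identity $S_h^2-\hat S^2=(S_h-\hat S)S_h+\hat S(S_h-\hat S)$. Replacing $(u,\lambda)$ by $(\hat u,\hat\lambda)$ costs $C(h+\eta\varepsilon)$. □

**Remark** The second order for the multiplier in (4.11) agrees with the computations in [24, Table 2], for which (1.1) predicts only first order.

### 4.3 Pointwise constraints

**Assumption 4.1** *The meshes are quasi-uniform, $\sup_\xi\|a(\cdot,\xi)\|_{W^{2,\infty}}<\infty$, and $\psi\in W^{2,\infty}(D)$ satisfies $\psi<0$ on $\partial D$.*

We take

$$K=\{w\in H^2(D)\cap H_0^1(D):w\ge\psi\},\qquad K_h=\{w\in V_h:w\ge I_h\psi\},$$

and put $\ell_h=1+|\ln h|$. A large multiple of a suitable cutoff function gives $z^\circ\in K$ with $z^\circ>\psi$ on $\bar D$.

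Let $z=Ey$ be the optimal mean state and let $\mu=-\lambda$. The contact set $\mathcal C=\{z=\psi\}$ is a compact subset of $D$. By (3.5), $\mu$ is nonnegative on nonnegative functions and vanishes on functions supported in $\bar D\setminus\mathcal C$. It is therefore a finite nonnegative measure supported in $\mathcal C$, and

$$\alpha u+Qu-b=M\mu.\tag{4.15}$$

Fix $\chi\in C_c^\infty(D)$ with $\chi=1$ on an open set $D_0$ such that $\mathcal C\subset D_0\Subset D$.

**Lemma 5** *Under Assumption 4.1, $\mu\in H^{-1}(D)$, $u\in H_0^1(D)$ and $z\in W^{2,\infty}_{\rm loc}(D)$.*

*Proof* *Step 1: an equation for $z$.* Let $G=(-\Delta)^{-1}$ with Dirichlet conditions, and let $g=G\mu\in L^2(D)$ be the Green potential of $\mu$. It is nonnegative and lower semicontinuous. Put $\beta=E[1/a]$ and $\kappa=\nabla a/a$. From $-\Delta Sf=f/a+\kappa\cdot\nabla Sf$ we get

$$M=G(\beta+\mathcal N),\qquad\mathcal Nf=E[\kappa\cdot\nabla Sf],\qquad\mathcal N^*f=-ES\,\nabla\cdot(\kappa f).$$

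The operator $\mathcal N$ maps $L^2$ into $H^1$. Its adjoint maps $L^2$ into $H_0^1$, and $H^1$ into $H^2\cap H_0^1$. Since $M$ is symmetric, (4.15) gives

$$\alpha u=\beta g+\mathcal N^*g+b-Qu,\qquad-\Delta z=\omega g+F,\tag{4.16}$$

where $\omega=\beta^2/\alpha\in W^{2,\infty}(D)$ is bounded below by some $\omega_0>0$, and

$$F=\alpha^{-1}\beta(\mathcal N^*g+b-Qu)+\mathcal Nu\in H^1(D).$$

*Step 2: finite energy.* For $w\in H^2(D)$ and a ball $B_t(x)\Subset D$, Green's formula gives

$$\frac1{|B_t|}\int_{B_t(x)}w-w(x)=\frac{t^2}{2(d+2)}(k_t*\Delta w)(x).$$

Here $k_t\in L^2(\mathbb R^d)$ is radial, nonnegative, supported in $\bar B_t(0)$ and of integral one. The function $w=z-\psi$ is nonnegative and vanishes on $\mathcal C$. Hence, for small $t$,

$$\omega_0\,k_t*g\le-k_t*(F+\Delta\psi)\qquad\text{on }\mathcal C.\tag{4.17}$$

Let $\mu_t=k_t*\mu$. The Green function is superharmonic, so $G\mu_t\le g$. Integrating (4.17) with respect to $\mu$, we find

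$$c\|\mu_t\|_{-1}^2\le\omega_0(\mu_t,G\mu_t)\le\omega_0(\mu_t,g)\le C\|\mu_t\|_{-1}\|\chi F\|_1+\|\Delta\psi\|_{L^\infty}\,\mu(\mathcal C).$$

Thus $\mu_t$ is bounded in $H^{-1}(D)$. Letting $t\to0$ gives $\mu\in H^{-1}(D)$ and $g\in H_0^1(D)$. By (4.16), $u\in H_0^1(D)$.

*Step 3: bounded potential.* Now $-\Delta y=u/a+\kappa\cdot\nabla y$ is bounded in $H^1(D)$, so $y$ is bounded in $H^3_{\rm loc}(D)$, uniformly in $\xi$. Also $\mathcal N^*g+b-Qu\in H^2(D)$. Since $H^2\subset C^{0,1/2}$, it follows that $F\in C^{0,1/2}_{\rm loc}(D)$. By (4.17) and lower semicontinuity, $g$ is bounded on $\mathcal C$.

Let $\Phi(x)$ be $1$, $1+\ln^+(1/|x|)$ or $1/|x|$ for $d=1,2,3$, respectively. Locally in $D$, the Green function differs from the fundamental solution by a bounded function. Hence $\Phi*\mu$ is bounded on $\mathcal C$. If $\mu\ne0$ and $x^*\in\mathcal C$ is nearest to a given $x$, then $|x^*-x'|\le2|x-x'|$ for all $x'\in\mathcal C$. Therefore $\Phi*\mu(x)\le2\,\Phi*\mu(x^*)$, and $\Phi*\mu$ is bounded everywhere.

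*Step 4: second derivatives.* Put $\nu=\omega\mu$. We have

$$-\Delta(\omega g-G\nu)=-2\nabla\omega\cdot\nabla g-g\Delta\omega\in L^2(D),$$

so $\omega g-G\nu\in H^2(D)$. By (4.16), $\Delta(z-G^2\nu)$ is locally Hölder continuous, and thus $z-G^2\nu\in C^2(D)$.

Let $\Psi$ be the fundamental solution of $\Delta^2$, which is a multiple of $|x|^3$, $|x|^2\ln|x|$ or $|x|$. Then $G^2\nu-\Psi*\nu$ is biharmonic, hence smooth in $D$. On bounded sets $|\nabla^2\Psi|\le C\Phi$, so $\nabla^2(\Psi*\nu)$ is bounded in $D$ by Step 3. □

**Lemma 6** *Let Assumption 4.1 hold and let $h\le h_0$. Then $K_h$ contains an element $w_h$ with $|w_h|_2\le C$, and the solution $u_h\in V_h$ of (3.1) for $(V_h,L^2_\rho)$ and $K_h$ satisfies*

$$\|u-u_h\|_0\le Ch\ell_h^{1/2}.$$

*Proof* We use the standard bound $\|v-R_hv\|_{L^\infty(D)}\le Ch^{1/2}\|v\|_2$ for $v\in H^2\cap H^1_0$. We also use the interior estimate of Schatz and Wahlbin [23]: if moreover $v\in W^{2,\infty}(D_1)$ with $D_0\Subset D_1\Subset D$, then for small $h$

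$$\|v-R_hv\|_{L^\infty(D_0)}\le C\big(h^2\ell_h\|v\|_{W^{2,\infty}(D_1)}+\|v-R_hv\|_0\big).$$

For $d=1$ this is immediate, because $R_h=I_h$. By Lemma 5, $\|z-R_hz\|_{L^\infty(D_0)}\le Ch^2\ell_h$.

Let $w_h=R_h(z+C_1h^2\ell_h\chi)$. For small $h$ we have $R_h\chi\ge1/2$ on $D_0$, and $\|\psi-I_h\psi\|_{L^\infty}\le Ch^2$. So $w_h\ge I_h\psi$ on $D_0$ if $C_1$ is large enough. On $\bar D\setminus D_0$ the same inequality holds for small $h$, since $z-\psi$ has a positive minimum there. Using also $LR_h=-P_h\Delta$, we obtain

$$w_h\in K_h,\qquad\|w_h-z\|_{L^\infty(D_0)}\le Ch^2\ell_h,\qquad|w_h-R_hz|_2\le Ch,\qquad|w_h|_2\le C.\tag{4.18}$$

Next put $\zeta=(S-S_h)u$. For $v\in V_h$, Galerkin orthogonality, Lemma 1 and (4.7) give

$$(\nabla(R_hz-M_hu),\nabla v)=[\nabla\zeta,\nabla v]=\big[a\nabla\zeta,\ a^{-1}\nabla v-\nabla I_h(a^{-1}v)\big]\le Ch\|v\|_0.$$

Hence $|w_h-M_hu|_2\le Ch$. By Lemmas 2(ii) and 5, the admissible control $v_h=M_h^{-1}w_h$ satisfies

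$$\|u-v_h\|_0\le\|u-P_hu\|_0+C|M_hu-w_h|_2\le Ch.$$

Let $e=v_h-u_h$. The variational inequality for $u_h$, together with (4.7) and (4.15), gives

$$\alpha\|e\|_0^2\le(\alpha v_h+Q_hv_h-b_h,e)\le Ch\|e\|_0+(\mu,(M-M_h)e)+(\mu,w_h-M_hu_h).$$

The second term on the right is at most $Ch\|\mu\|_{-1}\|e\|_0$. Since $M_hu_h\ge I_h\psi$, and $z=\psi$ on $\mathcal C$, the third is at most

$$\int_{\mathcal C}(w_h-z+\psi-I_h\psi)\,d\mu\le Ch^2\ell_h$$

by (4.18). Thus $\|e\|_0\le Ch\ell_h^{1/2}$. □

**Theorem 4** *Let Assumptions 2.1 and 4.1 hold. Let either $U_h=V_h$ and $d\le3$, or $U_h=W_h$ and $d\le2$. For $h\le h_0$ and every $Z$, the scheme with the constraint $E\hat y\in K_h$ has a unique solution, and*

$$\|u-\hat u\|_0+\|E(y-\hat y)\|_1\le C(h\ell_h^{1/2}+\eta\varepsilon),\qquad\|y-\hat y\|_{1,\rho}\le C(h\ell_h^{1/2}+\eta).$$

*Under the hypotheses of Lemma 4(i), $\eta\varepsilon\le Ch_r^{2\gamma}$.*

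*Proof* It suffices to estimate the control, because the other bounds then follow from (4.7) and Lemma 3.

Let $U_h=V_h$. We apply Theorem 2 with $X=V_h$ and the set $K_h$, for which $\Theta\le C$ by Lemma 6. This gives $\|u_h-\hat u\|_0\le C\eta\varepsilon$, and Lemma 6 proves the claim.

Now let $U_h=W_h$ and $d\le2$. Denote by $u_1\in V_h$ the discrete solution just estimated. It also minimizes $\hat J$ over all $f\in L^2(D)$ with $\hat Mf\in K_h$, since $\hat Sf=\hat SP_hf$ and $\|P_hf\|_0\le\|f\|_0$. As $u\in H^1(D)$,

$$t:=\|u_1-\mathbb Pu_1\|_0\le C(h\ell_h^{1/2}+\eta\varepsilon).$$

The discrete Sobolev inequality $\|v\|_{L^\infty}\le C\ell_h^{1/2}\|v\|_1$ on $V_h$ [3] gives

$$\|\hat M(f-\mathbb Pf)\|_{L^\infty}\le C\ell_h^{1/2}\|\hat S(f-\mathbb Pf)\|_{1,\rho}\le Ch\ell_h^{1/2}\|f-\mathbb Pf\|_0.\tag{4.19}$$

By Lemma 2(ii), $\hat M^{-1}R_hz^\circ$ is uniformly bounded in $L^2(D)$. By (4.19), the control $v^\circ=\mathbb P\hat M^{-1}R_hz^\circ$ therefore satisfies $\hat Mv^\circ\ge I_h\psi+c$ for small $h$, with a fixed $c>0$. Likewise $\hat M\mathbb Pu_1\ge I_h\psi-Ch\ell_h^{1/2}t$. It follows that

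$$v=(1-\tau)\mathbb Pu_1+\tau v^\circ\in W_h$$

is admissible for $\tau=Ch\ell_h^{1/2}t/c$, and $\tau\le1$ for small $h$. In particular, the discrete problem has a unique solution $\hat u$.

Since $\|\mathbb Pu_1\|_0\le\|u_1\|_0$ and $\|\hat S(u_1-\mathbb Pu_1)\|_{0,\rho}\le Cht$, we have $\hat J(\mathbb Pu_1)\le\hat J(u_1)+Cht$. Strong convexity now yields

$$\frac\alpha2\|\hat u-u_1\|_0^2\le\hat J(\hat u)-\hat J(u_1)\le\hat J(v)-\hat J(u_1)\le C(ht+\tau)\le C(h\ell_h^{1/2}+\eta\varepsilon)^2.\qquad\square$$

## 5 Examples

The following examples give lower bounds for the control error. We take $X=H_0^1(D)$ and pass to the fully discrete schemes at the end.

**Example 1** (any coefficient) Let $0\ne f\in L^2(D)$ and $K=\{Mf\}$. Then $u=f$ and $M_Z(u_Z-u)=(M-M_Z)f$. By Galerkin orthogonality,

$$a_{\min}|(I-\Pi)y|_1^2\le A[(S-S_Z)f,(S-S_Z)f]=((M-M_Z)f,f)\le C\|u-u_Z\|_0\|f\|_0.$$

So for every coefficient and every $Z$, the control error for this constraint is bounded below by a multiple of the squared best approximation error of the state.

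In the next two examples, $D=(-1,1)$, the variable $\xi$ is uniform on $[-1,1]$, and $a=2+\xi$. The space $Z$ consists of the piecewise polynomials of degree $\gamma-1$ on a uniform partition. With $\mathbf a=\Pi a|_Z$ and $g_Z=\mathbf a^{-1}1$, we have $S_Zf=g_ZGf$ for deterministic $f$. Hence

$$M_Z=m_ZG,\qquad Q_Z=q_ZG^2,\qquad m_Z=Eg_Z\in[1/3,1],\qquad q_Z=Eg_Z^2.$$

The derivative of $1/a$ of order $\gamma$ is bounded away from zero, so the distance of $1/a$ from $Z$ is at least $ch_r^\gamma$. Together with Lemmas 3 and 4(i), this gives

$$m-m_Z=E\big[a(a^{-1}-g_Z)^2\big]\ge ch_r^{2\gamma},\qquad|m-m_Z|+|q-q_Z|\le Ch_r^{2\gamma}.\tag{5.1}$$

**Example 2** (integral constraint) Let $\phi=\sin(k\pi x)$ with $k\in\mathbb N$, $\vartheta=(k\pi)^{-2}$ and $y_d=\phi-1$. The optimality conditions hold with $\lambda=\lambda_Z=-1$ and

$$u=\frac{m\vartheta}{\alpha+q\vartheta^2}\,\phi,\qquad u_Z=\frac{m_Z\vartheta}{\alpha+q_Z\vartheta^2}\,\phi.$$

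The constraint is active, and

$$u-u_Z=\frac{\vartheta\big(\alpha(m-m_Z)+\vartheta^2(mq_Z-m_Zq)\big)}{(\alpha+q\vartheta^2)(\alpha+q_Z\vartheta^2)}\,\phi.$$

For any given $\alpha$, fix $k$ large enough. Then (5.1) yields $\|u-u_Z\|_0\ge ch_r^{2\gamma}$.

**Example 3** (pointwise constraint) Let $y_d=0$ and $\psi=\frac12-x^2$, so that $z\ne0$. The mean state $z_Z$ minimizes $\alpha\|w''\|_0^2+q_Z\|w\|_0^2$ over $K$. Adding the variational inequalities for $z$ and $z_Z$ gives

$$\|z''-z_Z''\|_0\le C\alpha^{-1}|q-q_Z|\,\|z''\|_0.$$

Since $u=-z''/m$ and $u_Z=-z_Z''/m_Z$, it follows from (5.1) that

$$\|u-u_Z\|_0\ge(c-C\alpha^{-1})\,h_r^{2\gamma}\|z''\|_0.$$

The first factor is positive for large $\alpha$.

To pass to the fully discrete schemes, let $(\mathrm a_i,\zeta_i)$ be orthonormal eigenpairs of $\mathbf a$, and put $w_i=(E\zeta_i)^2$. Then

$$\sum_iw_i=1,\qquad m_Z=\sum_iw_i\mathrm a_i^{-1},\qquad q_Z=\sum_iw_i\mathrm a_i^{-2}.$$

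The Galerkin problems in Examples 2 and 3 thus have the same optimal controls as the problems with exact expectation for a coefficient that equals $\mathrm a_i$ with probability $w_i$. Theorems 3 and 4, applied to this coefficient with $\eta=\sigma=0$, show that $\hat u\to u_Z$ as $h\to0$. Therefore

$$\lim_{h\to0}\|u-\hat u\|_0\ge ch_r^{2\gamma},$$

and the exponent $2\gamma$ for the control cannot be increased in Theorems 2–4.

## 6 Conclusions

For uniformly elliptic coefficients that are uniformly Lipschitz in space, the stochastic Galerkin method approximates the optimal control with the square of a best approximation error under every closed convex constraint on the mean state. This improves the estimate of [24] for the integral constraint. Under Assumption 4.1 it also gives a fully discrete estimate for pointwise constraints, and the stochastic order is sharp in both cases. The argument relies on the control being free in all of $L^2(D)$, so it does not cover control bounds or boundary controls. Almost sure state constraints are also outside its scope.
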